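# What Must a Model Market Remember in Order to Forget? Tight Storage–Update Bounds for S-Shapley Value

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data owners leave a model market, the broker has to revalue those who stay. Xia et al. introduced S-Shapley value for markets that train on shards and gave algorithms that update it after an exit. We determine how much such updates can gain, in the worst case, from work done in advance.

Consider $n$ owners in $m$ equal shards of size $s\ge m$, a bounded utility, a fixed bound $k$ on the number of exits, and a small additive error $\epsilon$ per owner. Fix $0<\gamma<1$ and put $Q=\epsilon^{-2}\log n$. For a black-box utility with $m\ge2$ and $\epsilon\ge s^{-\gamma/2}$, there is no trade-off. Every scheme either spends $\Omega(mQ)$ evaluations on an update, the cost of recomputation, or stores $\Omega(n^kmQ)$ bits, the cost of tabulating every possible exit. With one shard there is a smooth trade-off. For $\epsilon\ge s^{-\gamma}$ and sufficiently large $x\le1/\epsilon$, updating with $Q/x\le s^\gamma$ evaluations takes $\Theta(Q\log^2x)$ bits if $k=1$ and $\Theta(Qx^{k-1})$ bits if $k\ge2$. Finally, if the utility is the accuracy of a plurality vote over $\kappa\le m$ classes and the constituent models are visible, the smooth trade-off returns in a rescaled parameter range. It is then counted in model trainings, with leading factor $\kappa Q$.

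## 1 INTRODUCTION

A broker in a model market pays data owners according to their contribution to a model, and must erase their data on request. Sharded training [2] makes erasure cheap because only one constituent model is retrained. Xia et al. [1] adapted Shapley value to this architecture. Their *S-Shapley value* averages marginal contributions over the orders in which each shard appears consecutively.

An exit can change the value of every remaining owner. The delta-based algorithms of [1] keep the old values and sample the change, which is cheap when the departing data has little effect on the utility. They make no other preparation, although the broker knows from the start that exits will come.

**Gaps and Challenges.** The broker could recompute after each exit, or tabulate the answers to all possible exits beforehand. Two questions concern the range between these options.

- *Limits of preparation.* Stored samples or sketches might make updates much faster. A lower bound has to cover arbitrary stored information combined with adaptive new evaluations. *How many bits does a given speed-up require?*
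- *The role of sharding.* Sharding confines the effect of an exit on the model. *Does it also confine the effect on the valuation?*

**Contributions.** We answer both questions for bounded utilities, $m\le s$ equal shards, fixed $k$ and $\gamma$, and small $\epsilon$. Let $T$ be the update budget, and write

$$Q=\epsilon^{-2}\log n,\qquad x=\min\{Q/T,\ 1/\epsilon\},\qquad G_k(x)=\begin{cases}\log^2(2x)&k=1,\\ x^{k-1}&k\ge2.\end{cases}$$

Below, $c$ is a small constant and $C$ a large one.

- **Several shards (Corollary 4.3).** If $m\ge2$ and $\epsilon\ge s^{-\gamma/2}$, the optimal storage is $\Theta(n^kmQ)$ for every $T\le cmQ$, and zero for $T\ge CmQ$. The dichotomy persists down to $\epsilon=2^{-\sqrt s}$, up to factors $\log n$ and $\log(1/\epsilon)$.
- **Delta-based updates (Corollary 4.4).** Suppose that $m\ge2$, exits change utilities by at most $r\le 1$, and $s^{-\gamma/2}\le\epsilon/r\le c$. Sampling the change costs $O(mr^2Q)$ evaluations. No scheme does asymptotically better without the storage of a full table.
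- **One shard (Theorem 5.1).** If $\epsilon\ge s^{-\gamma}$ and $T\le\min\{s^\gamma,cQ\}$, the optimal storage is $\Theta(QG_k(x))$. At constant error and $T\le cQ$, splitting the data into two shards therefore raises the storage from $\Theta(\log n)$ to $\Theta(n^k\log n)$ bits.
- **Voting ensembles (Theorem 6.1).** For plurality voting over $2\le\kappa\le m$ classes, the optimal number of advance trainings is $\Theta(\kappa QG_k(\tilde x))$. Here $\tilde x$ and the parameter range are those of the one-shard result at error $\epsilon\sqrt{m/\kappa}$.

The lower bounds allow unlimited computation and adaptive queries. They are worst-case statements about utilities and learners.

**Organization.** Section 2 covers earlier work, and Section 3 sets up the model and two tools. Sections 4, 5 and 6 treat several shards, one shard and voting ensembles. Section 7 concludes.

## 2 RELATED WORK

**Data valuation.** S-Shapley value is the Owen value [3] of the shard partition, and we use its multilinear form [4, 5]. Li and Yu [6] reuse each sampled utility for all owners. Our sampling density for zero exits is the continuous version of theirs, and we extend it to exits that are unknown at sampling time.

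Besides [1], the closest work is on dynamic Shapley value. Zhang et al. [7] give delta-based updates and precompute tables indexed by the departing players, and Xia et al. [8] develop batched updates. Yang et al. [9] obtain fast updates under a locality assumption. Lower bounds are known for computing exact static values [10, 11]. To our knowledge, no earlier work proves a lower bound relating storage to update cost for Shapley or Owen values.

Sarpe et al. [12] compute power indices of whole classifiers in plurality ensembles, whereas we value the owners behind each classifier. Our bound on the effect of one vote is a variant of Penrose's square-root law [13].

**The right to be forgotten.** Memory lower bounds for unlearning appear in [14, 15, 16]. We borrow their strategy of hiding a secret that deletion requests reveal. Those results concern learning tasks, and the unlearner has no utility oracle. Liberty et al. [17] show that subsampling is space-optimal for itemset frequency sketches, which parallels our one-shard case with $T=0$. Stored bits combined with queries to the input form the systematic data structure model [18]. Guessing the stored bits, as in Lemma 3.3, is a standard device in such models.

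## 3 PRELIMINARIES

Section 3.1 recalls S-Shapley value, Section 3.2 defines update schemes, and Section 3.3 proves two lemmas. Throughout, $k\ge1$ and $\gamma\in(0,1)$ are fixed, $m\le s$, and $s$ is sufficiently large. All constants depend only on $k$ and $\gamma$, and $c,C$ may change between statements. Logarithms are binary, and $Q/0=\infty$.

**Table 1: Notation.**

| Notation | Meaning |
|---|---|
| $d_1,\dots,d_m$ | shards of $s$ owners each, with $n=ms$ |
| $\mathcal U$ | utility function with values in $[-1,1]$ |
| $K$ | set of at most $k$ exiting owners |
| $\mathcal{SSV}_i^K$ | S-Shapley value of owner $i$ after $K$ exits |
| $B,\ T$ | stored bits, update budget |

### 3.1 S-Shapley Value after an Exit

Order the shards $d_1\setminus K,\dots,d_m\setminus K$ uniformly at random, and independently order the owners inside each shard uniformly. Then $\mathcal{SSV}_i^K$ is the expected marginal contribution of $i$ to its predecessors.

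Generate these orders by independent uniform arrival times. If shard $j$ arrives at time $q\in[0,1]$, each other shard precedes it independently with probability $q$. Let $R$ be the union of the preceding shards, with $K$ removed. The *inner game* of shard $j$ is

$$u_j^K(A)=\mathbb E_{q,R}\,\mathcal U(R\cup A),\qquad A\subseteq d_j .$$

For a game $u$ on a shard $d$, let $\phi_i^K(u)$ be the Shapley value of $i$ in the restriction of $u$ to $d\setminus K$. Then $\mathcal{SSV}_i^K=\phi_i^K(u_j^K)$ for $i\in d_j\setminus K$.

We identify $A\subseteq d$ with its *absence vector* $y$, where $y_a=1$ if $a\notin A$ and $y_a=0$ otherwise. Under the measure $\mu_p$, with expectation $\mathbb E_p$, the coordinates are independent Bernoulli$(p)$. Conditioning on $i$ arriving at time $1-p$ gives

$$\phi_i^K(u)=\int_0^1\mathrm{mc}_i^K(p)\,dp,\qquad \mathrm{mc}_i^K(p)=\mathbb E_p\Big[u(y)\,\frac{p-y_i}{p(1-p)}\prod_{a\in K\cap d}\frac{y_a}{p}\Big].\tag{1}$$

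The product conditions on $K\cap d$ being absent. The fraction takes the difference between $i$ present and $i$ absent. In particular, $|\mathrm{mc}_i^K(p)|\le2\max|u|$.

For an ordered pair of owners $h=(a,a')$, put $\eta_h=y_a-y_{a'}$. Under $\mu_p$ this variable is symmetric, and it is nonzero with probability $v=2p(1-p)$. We will also use the following consequence of Hölder's inequality:

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}\big/(\mathbb EX^4)^{1/2}.\tag{2}$$

### 3.2 Update Schemes

**Definition 3.1.** A *$(B,T)$-scheme* has two phases that share a public random string. Preprocessing sees all of $\mathcal U$ and stores $B$ bits. The update receives these bits and a set $K$ with $|K|\le k$, and evaluates $\mathcal U$ on at most $T$ adaptively chosen coalitions. For every $\mathcal U$ and $K$, with probability at least $2/3$, it must output all $\mathcal{SSV}_i^K$ with $i\notin K$ to within $\epsilon$. We write $B_k(T)$ for the least possible $B$.

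Taking coordinatewise medians of $O(\log(1/\delta))$ independent copies reduces the failure probability to $\delta$. The lower bounds even allow the update to evaluate coalitions containing exited owners.

### 3.3 Sampling and Decoding

For $0\le k'\le k$, let $w_{k'}(p)=p^{-(k'+1)/2}(1-p)^{-1/2}$.

**Lemma 3.2.** *Let $u$ be a $[-1,1]$-valued game on $d$, and let $I\subseteq[0,1]$ be an interval with $Z=\int_Iw_{k'}<\infty$. A sample consists of $p$ drawn with density $w_{k'}/Z$ on $I$, a vector $y\sim\mu_p$, and an observation $\xi\in[-1,1]$ with conditional mean $u(y)$. For any $K$ with $|K\cap d|\le k'$ and any $i\in d\setminus K$, $O((1+Z^2/\epsilon^2)\log n)$ samples estimate $\int_I\mathrm{mc}_i^K$ within $\epsilon/2$, with failure probability at most $1/(10n)$.*

*Proof.* Put

$$X=\xi\,\frac{Z}{w_{k'}(p)}\cdot\frac{p-y_i}{p(1-p)}\prod_{a\in K\cap d}\frac{y_a}{p}.$$

By (1), $\mathbb EX=\int_I\mathrm{mc}_i^K$. Moreover,

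$$\mathbb EX^2\le\int_I\frac{Z}{w_{k'}(p)}\cdot\frac{p^{-k'}}{p(1-p)}\,dp=Z^2 .$$

By Chebyshev's inequality, an average of $\lceil16Z^2/\epsilon^2\rceil$ copies is accurate with probability at least $3/4$. Take the median of $O(\log n)$ such averages. □

The same samples serve all $i$ and $K$. A sample can be stored in one bit: draw $(p,y)$ from the public string and round $\xi$ to $\pm1$ without bias. Also, $X=0$ whenever the sampled coalition meets $K$, so observations involving erased data can be discarded.

The choice $k'=0$ and $I=[0,1]$ has $Z=\pi$. Applying it to each $d_j\setminus K$ with $\xi=\mathcal U(R\cup A)$ shows that **recomputation takes $O(mQ)$ evaluations**.

**Lemma 3.3.** *Let $H=(H_1,\dots,H_N)$ be independent secrets, each uniform on a set of size $g$, and let $\sigma$ be independent of $H$. Consider a table of $\pm1$ entries that, given $(H,\sigma)$, are independent with means in $[-\lambda,\lambda]$. A decoder receives $B$ bits of arbitrary advice, adaptively reads at most $\tau$ entries, and lists at most $\nu$ candidates for each secret. Suppose that the expected fraction of secrets appearing in their lists is at least $\rho>0$. If $g$ is sufficiently large in terms of $\rho$ and $\nu$, then*

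$$B+\lambda^2\tau\ge\tfrac\rho8\,N\log g .$$

*Proof.* With probability at least $\rho/2$, at least $\rho N/2$ secrets are listed. Fix the decoder's randomness so that this remains true. We may assume that it never rereads an entry, and that it respects the limits $\tau$ and $\nu$ on every input. For $z\in\{0,1\}^B$, let $E_z$ be the event that it lists at least $\rho N/2$ secrets when run with the fixed advice $z$. Then $\sum_z\Pr[E_z]\ge\rho/2$.

Compare with a null experiment in which the entries are fair signs independent of $(H,\sigma)$. There the lists are independent of $H$, so

$$\Pr\nolimits_0[E_z]\le2^N(\nu/g)^{\rho N/2}.$$

The likelihood ratio of $(H,\sigma,\text{answers})$ is a product of at most $\tau$ factors $1+(\text{mean})(\text{answer})$. In the null experiment, each factor has conditional second moment at most $1+\lambda^2\le2^{2\lambda^2}$. By Cauchy–Schwarz, $\Pr[E_z]\le2^{\lambda^2\tau}\Pr_0[E_z]^{1/2}$. Summing over $z$ gives

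$$B+\lambda^2\tau\ge\tfrac\rho4N\log(g/\nu)-\tfrac N2-\log(2/\rho),$$

which implies the claim for large $g$. □

## 4 UPDATING OVER MULTIPLE SHARDS

This section shows that preparation does not help a black-box scheme unless it stores as much as a full table. The reason is that an exit brings in coalitions that played no part in the old values.

**Example 4.1.** Take shards $\{1,2\}$ and $\{3,4\}$. Let $\mathcal U(\{1,3\})=1$, and let $\mathcal U$ be zero elsewhere. The set $\{1,3\}$ is never a prefix of an admissible order, so all values are zero. After owner 2 exits, $[1,3,4]$ is one of four admissible orders, and owner 3 has value $1/4$.

The cross-shard case of Lemma 6.1 in [1], as stated, predicts no change in this example. It uses only coalitions that contain all or none of the departing owner's shard. The identity in Lemma 6.5 of [1] is unaffected, and it is the one we use below.

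**Theorem 4.2.** *Let $m\ge2$ and $\epsilon\ge2^{-\sqrt s}$, and let $L$ be an integer with $1\le L\le c\min\{s,\epsilon^{-2}\}$. If $T\le c\,m\,\epsilon^{-2}\log(s/L)$, then*

$$B_k(T)=\Omega\big(n^k\,mL\log(s/L)\big).$$

*Proof.* We hide $L$ secrets in a game on one shard, weaken the game with noise, and assign independent copies to different exits.

*Step 1: the secrets.* In a shard, reserve $s_0=\lfloor s/2\rfloor$ padding owners. From the others, form $L$ blocks of $g=\lfloor s/(4L)\rfloor$ pairs each, all disjoint. Call $y$ *balanced* if between $s_0/4$ and $3s_0/4$ padding owners are absent. Choose a uniform pair $H_\ell$ in each block $\ell$, and set

$$f(y)=\mathbf 1[y\text{ balanced}]\cdot\operatorname{sign}\Big(\sum_\ell\eta_{H_\ell}(y)\Big),$$

with $\operatorname{sign}0=0$. For a pair $h=(a,a')$, equation (1) gives

$$D_h(u):=\phi^\emptyset_{a'}(u)-\phi^\emptyset_a(u)=\int_0^1\frac{\mathbb E_p[u\,\eta_h]}{p(1-p)}\,dp .$$

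If $h$ is not a secret pair, then $\eta_h$ is independent of $f$ and $D_h(f)=0$. By symmetry, every secret pair has

$$D_h(f)=\theta:=\frac1L\int_0^1\frac{\mu_p(\text{balanced})\;\mathbb E_p\big|\sum_\ell\eta_{H_\ell}\big|}{p(1-p)}\,dp .$$

For $p\in[1/3,2/3]$ we have $\mu_p(\text{balanced})\ge1/2$. For such $p$, the sum has second moment at least $4L/9$ and fourth moment at most $3L^2$. By (2), $\theta=\Omega(1/\sqrt L)$.

*Step 2: noise.* Put $\lambda=7(k+1)\epsilon/\theta=O(\epsilon\sqrt L)$, which is at most 1 for small $c$. On balanced $y$, let the entries $F(y)$ be independent signs with means $\lambda f(y)$. Elsewhere, let $F(y)=0$.

Write $D_h(F)=\sum_y\zeta_h(y)F(y)$, where

$$\zeta_h(y)=\eta_h(y)\int_0^1\frac{\mu_p(y)}{p(1-p)}\,dp .$$

Then $\sum_y|\zeta_h(y)|=2$. If $y$ is balanced and $\eta_h(y)\ne0$, the pair $h$ contributes the factor $p(1-p)$ to $\mu_p(y)$, and the padding contributes at most $(p(1-p))^{s_0/4}$. Hence $|\zeta_h(y)|\le2^{-s_0/2}$ on balanced $y$. Given $H$, the variance of $D_h(F)$ is therefore at most $2^{1-s_0/2}$. Since $\epsilon\ge2^{-\sqrt s}$, Chebyshev's inequality and a union bound show that, with probability at least $5/6$,

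$$|D_h(F)-\lambda D_h(f)|\le\epsilon\quad\text{for all block pairs }h.\tag{3}$$

*Step 3: the utility.* Call the first $\lceil m/2\rceil$ shards *sources* and the others *targets*. There are $M_0=\Theta(n^k)$ sets $K$ of $k$ source owners. For each such $K$ and each target $d_j$, draw an independent copy $F_{K,j}$ of $F$, with its own secrets.

For a coalition $S$, let $\mathrm{miss}(S)$ be the union of $d\setminus S$ over the source shards $d$ that $S$ meets. If $|\mathrm{miss}(S)|=k$ and exactly one target $d_j$ satisfies $\emptyset\ne S\cap d_j\ne d_j$, set

$$\mathcal U(S)=F_{\mathrm{miss}(S),\,j}(S\cap d_j).$$

Otherwise, set $\mathcal U(S)=0$. An evaluation of $\mathcal U$ reads at most one table entry.

Suppose that a set $K$ of $k$ source owners exits and meets $b\le k$ shards. For a subset $A$ of a target $d_j$, we have $\mathrm{miss}(R\cup A)=K$ if $R$ includes these $b$ shards. Otherwise $\mathrm{miss}(R\cup A)$ has fewer than $k$ elements. The first case has probability $\int_0^1q^b\,dq=1/(b+1)$. Since $F_{K,j}$ vanishes on $\emptyset$ and $d_j$,

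$$u_j^K=F_{K,j}/(b+1).$$

*Step 4: decoding.* Run the update for all $M_0$ exits from the same stored bits. Fix $K$ and $j$. With probability at least $1/2$, the update is accurate and $F_{K,j}$ satisfies (3). The estimated value difference is then at least $7\epsilon-3\epsilon=4\epsilon$ for a secret pair, and at most $3\epsilon$ for any other pair. Choosing the largest difference in each block recovers all $L$ secrets.

Apply Lemma 3.3 to the balanced entries of all the tables, with $\rho=1/2$, $\nu=1$, $N=M_0\lfloor m/2\rfloor L$ and $\tau=M_0T$. This gives

$$B+O(L\epsilon^2)\,M_0T\ge\tfrac1{16}M_0\lfloor m/2\rfloor L\log g .$$

For small $c$, the number $g$ is large enough and $\log g\ge\frac12\log(s/L)$. The term involving $T$ is then at most half of the right side. □

**Corollary 4.3.** *Let $m\ge2$ and $\epsilon\le c$. Then $B_k(T)=0$ for $T\ge CmQ$. Moreover:*

1. *If $\epsilon\ge s^{-\gamma/2}$, then $B_k(T)=\Theta(n^kmQ)$ for all $0\le T\le cmQ$.*
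2. *If $\epsilon\ge2^{-\sqrt s}$ and $T\le cm\epsilon^{-2}$, then $B_k(T)=\Omega(n^k\min\{n,m\epsilon^{-2}\})$, while $B_k(0)=O(n^k\min\{n\log(1/\epsilon),mQ\})$.*

*Proof.* Recomputation needs no storage. For $T=0$, store for each $K$ either the rounded answers or the $O(mQ)$ one-bit samples of a recomputation. For the lower bounds, take the largest $L$ that Theorem 4.2 allows. In case 1, $L=\Theta(\epsilon^{-2})$ and $\log(s/L)\ge(1-\gamma)\log s=\Omega(\log n)$. □

Case 2 includes errors of order $1/n$, the scale of an average owner's share. We next consider the setting that motivates delta-based updates.

**Corollary 4.4.** *Let $m\ge2$, $0<r\le1$ and $s^{-\gamma/2}\le\epsilon/r\le c$. Restrict to utilities with $|\mathcal U(S\setminus K)-\mathcal U(S)|\le r$ for all $S$ and all $|K|\le k$. Then $O(n\log(r/\epsilon))$ bits and $O(mr^2Q)$ evaluations suffice. Every scheme with $T\le cmr^2Q$ stores $\Omega(n^kmr^2Q)$ bits.*

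*Proof.* The old values lie in $[-r,r]$. Store them to within $\epsilon/2$. Deleting $K$ from a uniform admissible order gives a uniform admissible order of the remaining owners. Hence the change in value is the S-Shapley value, in the old structure, of the game $S\mapsto\mathcal U(S\setminus K)-\mathcal U(S)$, as in [1, Lemma 6.5]. Divide this game by $r$ and estimate its values to within $\epsilon/(2r)$.

Conversely, multiplying any $[-1,1]$-valued utility by $r/2$ makes it satisfy the restriction. A scheme for the restricted class thus gives an unrestricted scheme with error $2\epsilon/r$, and Corollary 4.3 applies. □

## 5 UPDATING WITHIN A SINGLE SHARD

For $m=1$, S-Shapley value is ordinary Shapley value. Section 5.1 gives an algorithm for this case, and Section 5.2 proves it optimal.

**Theorem 5.1.** *Let $m=1$, $s^{-\gamma}\le\epsilon\le c$ and $0\le T\le\min\{s^\gamma,cQ\}$. With $x=\min\{Q/T,1/\epsilon\}$,*

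$$B_k(T)=\Theta\big(Q\,G_k(x)\big).$$

For $k\ge2$ and $T\ge\epsilon Q$ in this range, the theorem reads $B_k(T)\cdot T^{k-1}=\Theta(Q^k)$.

### 5.1 Split Sampling

A coalition drawn from $\mu_p$ avoids $k$ exiting owners with probability $p^k$. Small coalitions are therefore worth evaluating in advance, while nearly complete ones should wait until $K$ is known. Algorithm 1 splits the integral (1) accordingly. In it, $C_1\ge2$ is a large constant.

> **Algorithm 1: Split Sampling.**
>
> **input:** a game $u$ on $d$, an error $\epsilon\le1$, a budget $T\le Q$
>
> *Preprocessing*
> 1. If $T\ge C_1\epsilon Q$, set $p_0=T/(C_1Q)$. Otherwise set $p_0=\epsilon/4$.
> 2. Store the samples of Lemma 3.2 for $k'=k$ and $I=[p_0,1]$.
>
> *Update, given $K$*
>
> 3. Estimate $\int_{p_0}^1\mathrm{mc}_i^K$ for every remaining $i$ from the stored samples.
> 4. If $T\ge C_1\epsilon Q$, add fresh estimates of $\int_0^{p_0}\mathrm{mc}_i^K$, using Lemma 3.2 on $d\setminus K$ with $k'=0$.

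**Lemma 5.2.** *Algorithm 1 stores $O(QG_k(x))$ samples and uses at most $T$ evaluations in the update. Each owner's error exceeds $\epsilon$ with probability at most $1/(5n)$.*

*Proof.* In both cases $p_0=\Theta(1/x)$ and $p_0\le1/2$. Thus $(\int_{p_0}^1w_k)^2=O(G_k(x))$, which bounds the number of stored samples.

If Line 4 is executed, then $p_0\ge\epsilon$ and $(\int_0^{p_0}w_0)^2\le8p_0$. It uses $O(p_0Q)$ evaluations, which is at most $T$ for large $C_1$. Otherwise, the omitted integral is at most $2p_0=\epsilon/2$ in absolute value. Lemma 3.2 bounds the remaining errors. □

This proves the upper bound in Theorem 5.1.

### 5.2 A Matching Lower Bound

Within one shard, different exits share coalitions, so they cannot be given separate tables. We instead superimpose their secrets in the sign of one polynomial.

Let $4\le M\le L$ and $4kM\le s$. In a shard, form $k$ *exit groups* of $M$ pairs each and $L$ *blocks* of $g=\lfloor s/(4L)\rfloor\ge1$ pairs each, all disjoint. An index $\alpha\in[M]^k$ selects one pair from each exit group. Let $\eta_\alpha$ be the product of their $k$ variables $\eta$.

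Let $\mathcal K_\alpha$ consist of the $2^k$ sets containing one owner from each selected pair, and let $\mathcal K=\bigcup_\alpha\mathcal K_\alpha$. Put $\operatorname{sgn}K=(-1)^e$, where $e$ counts the second members in $K$. Expanding the product gives $\eta_\alpha=\sum_{K\in\mathcal K_\alpha}\operatorname{sgn}K\prod_{a\in K}y_a$. For a block pair $h=(a,a')$, equation (1) now gives

$$D_{\alpha,h}(u):=\sum_{K\in\mathcal K_\alpha}\operatorname{sgn}K\,\big(\phi_{a'}^K(u)-\phi_a^K(u)\big)=\int_0^1\frac{\mathbb E_p[u\,\eta_\alpha\eta_h]}{p^{k+1}(1-p)}\,dp.\tag{4}$$

For each of the $N_0=M^kL$ indices $(\alpha,\ell)$, independently choose a uniform pair $H_{\alpha,\ell}$ in block $\ell$ and a uniform sign $\sigma_{\alpha,\ell}$. Define

$$\Phi=\sum_{\alpha,\ell}\sigma_{\alpha,\ell}\,\eta_\alpha\,\eta_{H_{\alpha,\ell}},\qquad f=\operatorname{sign}\Phi .\tag{5}$$

The game $f$ vanishes on $\emptyset$, on $d$, and on $d\setminus K$ for every $K\in\mathcal K$. The next lemma says that the secret pairs carry a constant fraction of $\sum D_{\alpha,h}(f)^2$.

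**Lemma 5.3.** *There are constants $c_2,C_2>0$, depending only on $k$, such that $\theta=c_2\sqrt{G_k(M)/N_0}$ satisfies:*

1. *$\sum_{\alpha,h}D_{\alpha,h}(f)^2\le C_2\theta^2N_0$ for every $H$ and $\sigma$;*
2. *$\mathbb E_\sigma\sum_{\alpha,\ell}|D_{\alpha,H_{\alpha,\ell}}(f)|\ge\theta N_0$ for every $H$.*

*Proof.* Recall that $v=2p(1-p)$. The functions $\eta_\alpha\eta_h/v^{(k+1)/2}$ are orthonormal under $\mu_p$, because in a product of two distinct ones some pair occurs exactly once. By (4), $D_{\alpha,h}(f)$ is the integral of the corresponding coefficient of $f$ against the weight

$$\omega(p)=\frac{v^{(k+1)/2}}{p^{k+1}(1-p)}=2^{(k+1)/2}\,p^{-(k+1)/2}(1-p)^{(k-1)/2}.$$

Since $M\ge4$, both $\int_{1/M}^{1/2}\omega$ and $\int_{1/M}^1\omega$ are $\Theta(\sqrt{G_k(M)})$.

*Part 1.* If $f(y)\ne0$, every exit group contains a pair with $\eta\ne0$. Hence $\mathbb E_pf^2\le\min\{1,2Mp\}^k$. The inequalities of Minkowski and Bessel give

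$$\Big(\sum_{\alpha,h}D_{\alpha,h}(f)^2\Big)^{1/2}\le\int_0^{1/M}(2Mp)^{k/2}\omega(p)\,dp+\int_{1/M}^1\omega(p)\,dp .$$

The first integral is $O(M^{(k-1)/2})$, so the right side is $O(\sqrt{G_k(M)})$.

*Part 2.* Since $f\Phi=|\Phi|$,

$$\sum_{\alpha,\ell}\sigma_{\alpha,\ell}D_{\alpha,H_{\alpha,\ell}}(f)=\int_0^1\frac{\mathbb E_p|\Phi|}{v^{(k+1)/2}}\,\omega(p)\,dp.\tag{6}$$

Fix $p\in[1/M,1/2]$, so that $Lv\ge Mv\ge1$. The number of nonzero terms in $\Phi$ is $Y=\sum_\alpha|\eta_\alpha|Y_\alpha$, where $Y_\alpha=\sum_\ell|\eta_{H_{\alpha,\ell}}|$. Its mean is $N_0v^{k+1}$.

Each $Y_\alpha$ is Binomial$(L,v)$, so $\mathbb E_p[Y_\alpha Y_{\alpha'}]\le2(Lv)^2$ by Cauchy–Schwarz. These variables are independent of the exit groups. Also, $\sum_\alpha|\eta_\alpha|$ is a product of $k$ independent Binomial$(M,v)$ variables, so its second moment is at most $2^k(Mv)^{2k}$. Consequently,

$$\mathbb E_pY^2\le2^{k+1}(\mathbb E_pY)^2 .$$

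Averaging over the signs gives $\mathbb E_\sigma\Phi^2=Y$ and $\mathbb E_\sigma\Phi^4\le3Y^2$. By (2), $\mathbb E_\sigma\mathbb E_p|\Phi|=\Omega(\sqrt{N_0v^{k+1}})$. The integrand in (6) is nonnegative for all $p$, so the expectation of (6) is $\Omega(\sqrt{N_0G_k(M)})$.

Choose $c_2$ to obtain part 2, and then $C_2$ to obtain part 1. □

We state the lower bound for $m$ games at once, as Section 6 needs this form.

**Proposition 5.4.** *Let $s^{-\gamma}\le\epsilon\le c$ and $T\le\min\{s^\gamma,cQ\}$. There are $M$ and $L$ with the following property. Let $f_1,\dots,f_m$ be independent copies of (5). For constants $a_j,b_j$, let*

$$u_j=f_j+a_j+b_j\mathbf 1[f_j=0]$$

*on nonempty coalitions, with $u_j(\emptyset)$ arbitrary. Suppose that a procedure stores $B$ bits and, given $j$ and $K\in\mathcal K$, makes at most $T$ queries to $f_1,\dots,f_m$. If, for every instance, $j$ and $K$, it estimates all $\phi_i^K(u_j)$ within $\epsilon$ with probability at least $2/3$, then $B=\Omega(mQG_k(x))$.*

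*Proof.* *Parameters.* Put $c_3=(c_2/2^{k+4})^2$. For a large constant $C_3$, let

$$M=\lfloor x/C_3\rfloor,\qquad L=\big\lfloor c_3G_k(M)/(M^k\epsilon^2)\big\rfloor .$$

We have $1/c\le x\le s^\gamma$. Taking $c\le1/(4C_3)$ therefore gives $4\le M\le s/(4k)$. Next,

$$\frac1M\le\frac{G_k(M)}{M^k}\le\frac{\log^2(2M)}M,\qquad\frac1{x\epsilon^2}=\max\Big\{\frac T{\log n},\frac1\epsilon\Big\}\ge x .$$

For $c_3C_3\ge2$, it follows that

$$\frac{c_3C_3}2\max\Big\{x,\frac T{\log n}\Big\}\le L=O(s^\gamma\log^2s).\tag{7}$$

Thus $L\ge M$, and $\log g\ge\frac{1-\gamma}2\log s$ for large $s$. The choice of $L$ also gives $2^{k+1}\epsilon\le\theta/8$.

*Reduction to $f_j$.* Swapping the two members of every block pair preserves $\mu_p$ and $\eta_\alpha$, and negates $\Phi$ and $\eta_h$. Hence constants and $\mathbf 1[f_j=0]$ contribute nothing to (4). Neither does the empty coalition, on which $\eta_h=0$. So $D_{\alpha,h}(u_j)=D_{\alpha,h}(f_j)$.

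*Decoding.* Use a constant number of copies of the procedure to reduce its failure probability to $2^{-k}/(16C_2)$. Run it for every $j$ and $K\in\mathcal K$, and insert the answers into (4). For each $(j,\alpha)$, all the resulting estimates $\widehat D_{\alpha,h}$ are within $\theta/8$, except with probability $1/(16C_2)$. For each $(j,\alpha,\ell)$, list the pairs $h$ in block $\ell$ with $|\widehat D_{\alpha,h}|\ge3\theta/8$, keeping at most $\nu=\lceil256C_2^2\rceil$ of them.

Choose $(j,\alpha,\ell)$ uniformly. By Lemma 5.3, $|D_{\alpha,H_{\alpha,\ell}}(f_j)|$ has mean at least $\theta$ and second moment at most $C_2\theta^2$. By the Paley–Zygmund inequality, it is at least $\theta/2$ with probability at least $1/(4C_2)$.

Call $(j,\alpha,\ell)$ *crowded* if at least $\nu$ pairs in block $\ell$ have $|D_{\alpha,h}(f_j)|\ge\theta/4$. By part 1 of Lemma 5.3, this has probability at most $16C_2/\nu\le1/(16C_2)$.

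The secret is listed whenever its coefficient is at least $\theta/2$ in absolute value, the estimates are accurate, and its index is not crowded. This has probability at least $\rho=1/(8C_2)$.

*Counting.* Encode each ternary value of $f_j$ by two table entries, and apply Lemma 3.3 with $\lambda=1$. The advice has $O(B)$ bits and the decoder reads $O(mM^kT)$ entries. Thus

$$B+mM^kT\ge c_4\,mM^kL\log s,$$

where $c_4>0$ does not depend on $C_3$. Since $\log n\le2\log s$, inequality (7) gives $T\le\frac{c_4}2L\log s$ for large $C_3$. Therefore

$$B=\Omega(mM^kL\log s)=\Omega\big(m\,G_k(M)\,\epsilon^{-2}\log s\big)=\Omega(mQG_k(x)).\qquad\square$$

Taking $m=1$ and $\mathcal U=f_1$ completes the proof of Theorem 5.1.

## 6 UPDATING WITH ACCESS TO CONSTITUENT MODELS

This section shows that a broker can avoid the dichotomy of Section 4 by keeping the predictions of constituent models.

A learner maps each nonempty subset of a shard to a classifier with $\kappa$ labels. For a coalition $S$, the models trained on the nonempty sets $S\cap d_j$ take a plurality vote, with ties broken uniformly. The utility $\mathcal U(S)$ is the expected accuracy of this vote on a known validation set.

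A *training* reveals the validation predictions of one constituent model. An ensemble scheme performs $P$ trainings in advance, keeps all the results, and performs $T$ more after the exit. The models on $d_j$ and $d_j\setminus K$ are free, since the broker must train them anyway. Let $P_k(T)$ be the least $P$ that achieves the accuracy of Definition 3.1 for every learner and validation set.

**Theorem 6.1.** *Let $2\le\kappa\le m$, and put*

$$\tilde\epsilon=\epsilon\sqrt{m/\kappa},\qquad\tilde Q=\kappa Q/m,\qquad\tilde x=\min\{\tilde Q/T,\ 1/\tilde\epsilon\}.$$

*If $s^{-\gamma}\le\tilde\epsilon\le c$ and $0\le T\le\min\{s^\gamma,c\tilde Q\}$, then*

$$P_k(T)=\Theta\big(\kappa Q\,G_k(\tilde x)\big).$$

*Proof.* *Upper bound.* We first show that, for a suitable constant $C\ge1$,

$$|u_j^K(A)-u_j^K(\emptyset)|\le\beta:=C\sqrt{\kappa/m}\quad\text{for all }A\subseteq d_j.\tag{8}$$

Fix a validation point and call its correct label 1. Suppose that $t_\ell$ of the other shards vote for label $\ell$ after the exit. Then $t=\max_\ell t_\ell\ge m/(2\kappa)$. Given $q$, the vote counts $V_\ell$ in $R$ are independent Binomial$(t_\ell,q)$ variables. One further vote can change the accuracy only on the event

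$$E=\big\{|V_1-\max_{\ell\ne1}V_\ell|\le1\big\}.$$

If $t_1\ge t/2$, condition on the other counts. The standard bound on the largest binomial probability gives $\Pr[E\mid q]=O(1/\sqrt{tq(1-q)})$.

Otherwise, choose $\ell\ne1$ with $t_\ell=t$. The event $E$ implies $V_\ell-V_1\le1$. This difference has mean at least $tq/2$ and variance at most $2tq$. Chebyshev's inequality, used when $tq\ge4$, gives

$$\Pr[E\mid q]\le\min\{1,32/(tq)\}\le\sqrt{32/(tq)}.$$

Both bounds integrate over $q$ to $O(1/\sqrt t)$. Averaging over validation points proves (8).

Now run Algorithm 1 in each shard on the game $(u_j^K-u_j^K(\emptyset))/\beta$, with error $\epsilon/\beta=\Theta(\tilde\epsilon)$ and budget $T/k$. This game depends on $K$, but the coalitions drawn in Line 2 do not. Train their models in advance and keep the predictions. Once $K$ is known, these predictions and the free models determine $u_j^K$ on all those coalitions.

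At most $k$ shards meet $K$, so their updates use at most $T$ trainings in total. To handle the other shards without training, also keep $O(\tilde Q)$ models per shard, sampled as in Lemma 3.2 with $k'=0$ and $I=[0,1]$. A union bound over owners gives the required accuracy. The number of advance trainings is $O(m\tilde QG_k(\tilde x))=O(\kappa QG_k(\tilde x))$.

*Lower bound.* Use one validation point, with correct label 1, and give each shard a default label.

- If $\kappa\le24$, divide the shards as evenly as possible between labels 1 and 2.
- If $\kappa>24$, put $a=\lceil m/(\kappa-2)\rceil\le3m/\kappa$. Give labels 1 and 2 to $4a\le m/2$ shards each. Distribute the remaining shards among the other labels, at most $a$ per label.

Take independent games $f_j$ as in (5). The model trained on $A\subseteq d_j$ predicts 1 if $f_j(A)=1$, predicts 2 if $f_j(A)=-1$, and otherwise predicts the default label. For an exit $K\in\mathcal K$ inside shard $j$, all free models predict their defaults and reveal nothing. On nonempty coalitions, $u_j^K=\psi_j\circ f_j$ for a known function $\psi_j$ on $\{-1,0,1\}$ that does not depend on $K$. We claim that

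$$\beta_j:=\tfrac12\big(\psi_j(1)-\psi_j(-1)\big)=\Omega\big(\sqrt{\kappa/m}\big).\tag{9}$$

Among the shards other than $j$, let $t$ now be the smaller of the counts for labels 1 and 2. Then $t\le24m/\kappa$. These two labels have at most two *extra* shards beyond $t$ each, and every other label has at most $t/3$ shards. Changing shard $j$'s vote from 2 to 1 never lowers the accuracy, and it raises the accuracy by 1 when $V_1=V_2\ge t/3$.

Let $q\ge5/6$ and $X\sim\text{Binomial}(t,q)$. Markov's inequality for $t-X$ gives $\Pr[X<t/3]\le1/4$, and Chebyshev's inequality gives $\Pr[|X-tq|>\sqrt t]\le1/4$. So with probability at least $1/2$, $X$ lies in a set of at most $2\sqrt t+1$ integers, all at least $t/3$. By Cauchy–Schwarz, two independent copies coincide in this set with probability at least $1/(8\sqrt t+4)$. Independently, the extra shards are absent with probability at least $(1-q)^2$. Integrating over $q\in[5/6,1]$ proves (9).

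The games $u_j^K/\beta_j$ have the form required by Proposition 5.4. An ensemble scheme estimates their values within $C\tilde\epsilon$ for a constant $C\ge1$. Each training can be simulated by one query to some $f_j$. With all randomness made public, the answers to the advance trainings determine the scheme's state and fit in $2P$ bits. Choose $M$ and $L$ as in Proposition 5.4 for error $C\tilde\epsilon$. It gives $2P=\Omega(m\tilde QG_k(\tilde x))$, as required. □

**Example 6.2.** For binary majority vote in this parameter range, $\Theta(\epsilon^{-2}\log n\,\log^2(1/\tilde\epsilon))$ advance trainings are necessary and sufficient to absorb any one exit with no training beyond the unlearning itself. For two exits, the squared logarithm becomes $1/\tilde\epsilon$. Each further exit multiplies the cost by another factor of order $1/\tilde\epsilon$.

## 7 CONCLUSION AND FUTURE WORK

In the stated parameter ranges, we determined how far preparation can speed up S-Shapley updates. With a black-box utility and at least two shards, a scheme must match either the cost of recomputation or the storage of a full table. The quadratic saving from small differential utilities cannot be improved with less storage than a table. With one shard, or with access to the models in a plurality ensemble, split sampling attains an optimal smooth trade-off.

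Three questions remain open. The lower bounds of Sections 5 and 6 assume $T\le s^\gamma$, and we do not know the trade-off when the error is small enough for larger budgets to matter. Our hard utilities are not monotone, so monotone utilities and specific learners may allow better bounds. Finally, we treat a bounded number of exits, and the optimal dependence on a growing $k$ is undetermined.

## REFERENCES

[1] H. Xia, J. Liu, J. Lou, Z. Qin, K. Ren, Y. Cao, and L. Xiong. 2023. Equitable Data Valuation Meets the Right to Be Forgotten in Model Markets. *Proc. VLDB Endow.* 16. Statement numbers refer to the technical report.

[2] L. Bourtoule et al. 2021. Machine Unlearning. In *IEEE Symposium on Security and Privacy*.

[3] G. Owen. 1977. Values of Games with a Priori Unions. In *Mathematical Economics and Game Theory*. Springer.

[4] G. Owen. 1972. Multilinear Extensions of Games. *Management Science* 18.

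[5] G. Owen and E. Winter. 1992. The Multilinear Extension and the Coalition Structure Value. *Games and Economic Behavior* 4.

[6] W. Li and Y. Yu. 2024. One Sample Fits All: Approximating All Probabilistic Values Simultaneously and Efficiently. In *NeurIPS*.

[7] J. Zhang, H. Xia, Q. Sun, J. Liu, L. Xiong, J. Pei, and K. Ren. 2023. Dynamic Shapley Value Computation. In *ICDE*.

[8] H. Xia et al. 2025. Computing Shapley Values for Dynamic Data. *IEEE Trans. Knowl. Data Eng.*

[9] X. Yang, H.-W. Chen, M.-S. Chen, and J. Pei. 2026. Dynamic Shapley Computation. arXiv:2605.20620.

[10] X. Yang, H.-W. Chen, M.-S. Chen, and J. Pei. 2026. Local Shapley: Model-Induced Locality and Optimal Reuse in Data Valuation. arXiv:2603.03672.

[11] G. Uribarri and A. Matakos. 2026. The Price of Exact Shapley Values: Lower Bounds by Interaction Order, Deterministic Rules, and ArraySHAP. arXiv:2612.00325.

[12] I. Sarpe, T. Georgakopoulos, and A. Gionis. 2026. Exact Power Indices for Plurality-Voting Ensembles. arXiv:2610.17980.

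[13] L. S. Penrose. 1946. The Elementary Statistics of Majority Voting. *Journal of the Royal Statistical Society* 109.

[14] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, and C. Zhang. 2023. Ticketed Learning-Unlearning Schemes. arXiv:2306.15744.

[15] Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty. 2025. The Space Complexity of Learning-Unlearning Algorithms. arXiv:2506.13048.

[16] L. Radić, V. Singhal, and A. Sanyal. 2026. Why Forget-Only Unlearning Needs Memorization. arXiv:2610.10519.

[17] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. 2014. Space Lower Bounds for Itemset Frequency Sketches. arXiv:1407.3740.

[18] A. Gál and P. B. Miltersen. 2007. The Cell Probe Complexity of Succinct Data Structures. *Theoretical Computer Science* 379.
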